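# Tapered Cross Sampling Is Minimax Optimal for Low-tubal-rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli sampling, t-CUR sampling, and the tensor cross-concentrated sampling (t-CCS) model that joins them all pay a logarithm of the tube length. We ask whether a sampling pattern chosen in advance can avoid this cost. We introduce *tapered cross sampling*, which reads a few random slices in full and geometrically shrinking parts of further slices. It recovers any $\mu_0$-incoherent $n_1\times n_2\times n_3$ tensor of tubal-rank $r$, with probability $1-\eta$, from $O(\mu_0r(n_1+n_2)n_3\log(r/\eta))$ entries. The bound contains no logarithm of any dimension and no condition number. We prove that it is optimal among all nonadaptive designs, with the sharp leading constant for large tensors as $r/\eta\to\infty$. The decoder combines Gaussian elimination with Prony's method. A second tapered design tolerates any fixed perturbation, with error proportional to the Frobenius norm of the perturbation. It uses the same order of samples plus a small fully observed core.

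## 1 Introduction

Videos, hyperspectral images and ratings collected over time are third-order arrays with a distinguished third mode. The tubal-rank model [2] assumes that such an array $\mathcal T\in\mathbb K^{n_1\times n_2\times n_3}$ has frontal slices of rank at most $r$ after a Fourier transform along that mode. Tensor completion (TC) asks for $\mathcal T$ given a subset $\Omega$ of its entries. The model has $r(n_1+n_2-r)n_3$ degrees of freedom, but the number of entries needed depends on how $\Omega$ is drawn.

Su, You, Cai and Huang [1] introduced t-CCS, which selects horizontal and lateral slices and samples them at fixed Bernoulli rates. Its endpoints are Bernoulli sampling and t-CUR sampling, where the selected slices are read in full. Their best bound is at the t-CUR endpoint.

That endpoint has an inefficiency with no matrix counterpart. The same slices must span all $n_3$ Fourier slices, so their number is set by the unluckiest frequency and grows like $\log n_3$. The last slices are read in full, although they carry new information about very few frequencies. This suggests the following question.

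> *Can a pattern chosen before seeing the data be cheaper than both endpoints of t-CCS, and what is the cheapest such pattern?*

### 1.1 Main contributions

(i) We propose tapered cross sampling and an exact polynomial-time decoder (Theorem 1). For fixed rank, incoherence and confidence, the sample size is a constant multiple of the degrees of freedom, whatever the dimensions.

(ii) We determine the minimax sample size over all nonadaptive designs, including its leading constant (Theorem 2). No choice of t-CCS parameters attains it for long tubes (Proposition 1).

(iii) We give a stable version for approximately low-rank data, with no assumption on singular values or on the signal-to-noise ratio (Theorem 3).

### 1.2 Related work

#### 1.2.1 Tensor completion in the tubal-rank setting

Zhang and Aeron [3] proved exact recovery from Bernoulli samples. The t-CCS model extends the matrix model of [4], and [5] gives a t-CCS solver for data with outliers. Sampling of whole tubes is studied in [3, 6].

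The table compares sample sizes in units of $\mu_0rnn_3$, up to constants. Here $n_1=n_2=n$ is large, $r\ge2$, the failure probability is constant, and $\kappa$ is the condition number.

| Design | Sufficient | Necessary (this paper) |
|---|---|---|
| Bernoulli | $\log^2(nn_3)$ [1, Theorem 4] | $\log n_3$ |
| t-CCS | $\kappa^2\log^2(nn_3)$ [1, Theorem 2] | $\log n_3$ |
| t-CUR | $\log(rn_3)$ [1, proof of Theorem 3] | $\log n_3$ |
| Tapered cross | $\log r$ (Theorem 1) | $\log r$, for every design |

#### 1.2.2 CUR and t-CUR decompositions

The t-CUR approximations in [7, 8] select whole slices, using information about the singular spaces. For incoherent matrices, $O(\mu_0r\log r)$ random rows and columns suffice [9, 10]. Hariri [11] recently proved that the resulting sample size is optimal in order among all random masks. That settles the order for $n_3=1$. Applying the matrix result at every frequency gives the t-CUR row of the table. Our lower bounds use the block construction of Candès and Tao [12].

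#### 1.2.3 Algebraic decoding and sparse Fourier transforms

Our exact decoder uses classical errors-and-erasures decoding [13, 14]. Forbes and Shpilka [15] alternate row reduction with Prony's method to recover a low-rank matrix from designed linear measurements. Progressively decreasing redundancy appears in the product codes of Roth and Seroussi [16].

Our stable decoder borrows random dilations and shrinking windows from sparse Fourier algorithms. The closest result is Kapralov's [17], which estimates $k$ prescribed Fourier coefficients from $O(k)$ samples. It assumes a power-of-two length and a polynomially bounded signal-to-noise ratio. We construct exact filters that avoid both assumptions.

## 2 Notation and preliminaries

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $[n]=\{1,\dots,n\}$, and index the third mode by $\mathbb Z_{n_3}=\{0,\dots,n_3-1\}$. The vector $[\mathcal T]_{i,j,:}$ is a *tube*. With $\omega=e^{2\pi\mathrm i/n_3}$, the Fourier slices are
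$$\widehat{\mathcal T}_f=n_3^{-1/2}\sum_k\omega^{-fk}[\mathcal T]_{:,:,k},\qquad f\in\mathbb Z_{n_3}.$$
This transform preserves the Frobenius norm. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\dagger$ for the pseudoinverse. Logarithms are natural.

Throughout, $n_1,n_2\ge\max\{r,2\}$, $\mu_0>1$ and $0<\eta\le1/4$. Put
$$\lambda=\mu_0r,\qquad \rho=1-1/\lambda,\qquad \theta=1/\log(1/\rho),$$
so that $\lambda-1\le\theta\le\lambda$.

**Definition 1 (Incoherence).** A subspace of $\mathbb C^n$ is *$\lambda$-flat* if its orthogonal projection has all diagonal entries at most $\lambda/n$. The class $\mathfrak T$ consists of the tensors whose Fourier slices all have rank at most $r$ and $\lambda$-flat column and row spaces.

This class contains every tensor of tubal-rank $r$ that is $\mu_0$-incoherent in the sense of [1]. The two definitions agree when every Fourier slice has rank $r$, as in our lower bounds.

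**Definition 2 (Design).** A *design* is a random set $\Omega$, drawn without access to the tensor, together with a measurable decoder. The decoder sees the random choices and the entries on $\Omega$. The design has *budget* $M$ if $|\Omega|\le M$ always. It is *$\eta$-reliable* if it returns each fixed $\mathcal T\in\mathfrak T$ with probability at least $1-\eta$. We write $M^*$ for the least budget of an $\eta$-reliable design.

## 3 Proposed sampling model

Define the *taper*
$$\alpha_i=\min\Big\{n_3,\ \Big\lfloor\frac{2rn_3}{\eta}\rho^{\,i-1}\Big\rfloor\Big\},\qquad i\ge1.$$

> **Procedure 1: Tapered cross sampling**
>
> 1. Relabel the horizontal slices and the lateral slices by uniformly random permutations.
> 2. Observe the first $\ell_{ij}=\min\{n_3,\alpha_i+\alpha_j\}$ entries of tube $(i,j)$.

About $\theta\log(2r/\eta)$ slices in each direction are read in full. After these, $\alpha_i$ decays by a factor $\rho$ per slice. All samples lie in a cross of width at most $1+\theta\log(2rn_3/\eta)$, comparable to the cross that t-CUR reads completely.

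### 3.1 Theoretical results

**Theorem 1.** *Procedure 1 observes at most*
$$(n_1+n_2)\,n_3\Big(1+\theta\log\frac{2er}{\eta}\Big)$$
*entries. For every $\mathcal T\in\mathfrak T$, Algorithm 1 below recovers $\mathcal T$ from them with probability at least $1-\eta$.*

No other design does substantially better.

**Theorem 2.**

*(i) If $\mu_0\ge2$, then $B/16\le M^*\le3B$, where*
$$B=n_3\min\{n_1n_2,\ \mu_0r(n_1+n_2)\log(r/\eta)\}.$$

*(ii) Fix $r$, $\mu_0>1$ and $\eta$. As $\min\{n_1,n_2\}\to\infty$, uniformly in $n_3$,*
$$\theta\log\frac r{4\eta}-o(1)\ \le\ \frac{M^*}{(n_1+n_2)n_3}\ \le\ \theta\log\frac{2er}\eta+1.$$

**Remark 1.** Both sides of (ii) are asymptotic to $\theta\log(r/\eta)$ as $r/\eta\to\infty$. To leading order, recovering all $n_3$ Fourier slices simultaneously therefore costs $n_3$ times as much as recovering one matrix with the same confidence. The cost of a union bound over frequencies disappears.

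The next result identifies three settings in which the logarithm cannot be removed.

**Proposition 1.** *Let $n_1=n_2=n\ge\lambda\log n_3$, $n_3\ge3$, $\mu_0\ge3$ and $\eta=1/4$. Each of the following is at least $\frac1{16}\mu_0rnn_3\log n_3$:*

*(i) the budget of an $\eta$-reliable design that samples whole tubes, such as t-CUR;*

*(ii) the expected sample size of an $\eta$-reliable t-CCS design, for any prescribed $|I|,|J|,p_{\mathcal R},p_{\mathcal C}$;*

*(iii) when $n\ge\lambda n_3\log n_3$, the budget of any design that is $\eta$-reliable on the larger class where the diagonal bounds of Definition 1 hold only on average over $f$.*

The averaged condition in (iii) is the incoherence condition of [3]. Thus the frequency-wise condition adopted in [1] changes the minimax rate.

Finally, the saving survives noise.

**Theorem 3.** *There is a design with budget*
$$O\Big(\mu_0r(n_1+n_2)n_3\log\frac r\eta+\mu_0^2r^2n_3\log^2\frac{rn_3}\eta\Big)$$
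*with the following property. For every $\mathcal T\in\mathfrak T$ and every fixed tensor $\mathcal E$, its output $\mathcal T^\sharp$ on samples of $\mathcal T+\mathcal E$ satisfies*
$$\|\mathcal T^\sharp-\mathcal T\|_{\mathrm F}\le60\,\eta^{-1/2}\|\mathcal E\|_{\mathrm F}$$
*with probability at least $1-\eta$. The decoder uses linear algebra and $3n_3$ convex programs of polynomial size.*

**Remark 2.** The implied constant is absolute. The first term dominates when $n_1+n_2\ge\mu_0r\log^2(rn_3/\eta)$, and the budget then has the same order as in Theorem 1.

## 4 An efficient solver for tapered cross sampling

### 4.1 Elimination with Prony correction

The decoder predicts each tube from earlier tubes, one frequency at a time. The prediction can fail only at frequencies where the current row or column increases the rank. The error therefore has a sparse spectrum, and a short prefix of the tube suffices to correct it.

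> **Algorithm 1.** Process the tubes $(i,j)$ in lexicographic order. If $\ell_{ij}=n_3$, the tube is known. Otherwise:
>
> 1. For each $f$, write the leading $i\times j$ block of $\widehat{\mathcal T}_f$ as $\begin{pmatrix}U&c\\ d&z\end{pmatrix}$. Only the scalar $z$ is unknown.
> 2. If $d$ lies in the row space of $U$ and $c$ lies in its column space, predict $z=dU^\dagger c$. Otherwise predict $0$ and mark $f$ as *erased*.
> 3. Subtract the predicted tube from the $\ell_{ij}$ observed entries.
> 4. Recover the difference by Lemma 1, using the erased frequencies, and add it to the prediction.

Empty spans are $\{0\}$ and empty matrix products are $0$.

### 4.2 Computational complexity analysis

Each tube requires $O(n_3)$ Gaussian eliminations and $O(n_3^2)$ further operations. Algorithm 1 thus uses polynomially many arithmetic operations and exact zero tests. It does not need to know the ranks of the Fourier slices. We claim no numerical stability for it; Theorem 3 uses the different decoder of Appendix C.

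## 5 Conclusion

Tapering the cross removes every dimensional logarithm from exact low-tubal-rank completion and attains the minimax sample size. Three questions remain: the second-order term in Theorem 2(ii), the necessity of the core term in Theorem 3, and stability against noise chosen after the design. The constants in Appendix C are large, and we have not evaluated either decoder numerically.

## Appendix A. Proof of Theorem 1

In the appendices we write $N=n_3$.

### A.1 Supporting lemmas

After relabeling, let $a_i$ be the number of frequencies $f$ for which row $i$ of $\widehat{\mathcal T}_f$ is outside the span of the preceding rows. Define $b_j$ in the same way for columns.

**Lemma 1 (Errors and erasures [13, 14]).** *Let $y_k=\sum_{f\in E\cup V}z_f\omega^{fk}$, where $E,V\subseteq\mathbb Z_N$ are disjoint and $z_f\ne0$ on $V$. If $|E|+2|V|\le\ell\le N$, then $V$ and all $z_f$ can be computed from $E$ and $y_0,\dots,y_{\ell-1}$ in $O(N^2)$ operations.*

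*Proof.* Let $p(x)=\prod_{f\in E}(x-\omega^f)=\sum_up_ux^u$. The sequence
$$\sum_up_uy_{k+u}=\sum_{f\in V}z_f\,p(\omega^f)\,\omega^{fk}$$
has minimal recurrence polynomial $\prod_{f\in V}(x-\omega^f)$. We know its first $\ell-|E|\ge2|V|$ terms, so the Berlekamp–Massey algorithm finds this polynomial. Testing the $N$ possible roots gives $V$, and a Vandermonde system gives the $z_f$. ∎

**Lemma 2.** *If $\ell_{ij}\ge\min\{N,a_i+b_j\}$ for all $i,j$, then Algorithm 1 returns $\mathcal T$.*

*Proof.* Suppose the earlier tubes are correct and $\ell_{ij}<N$. Let $E$ be the set of erased frequencies. Let $V$ be the set of other frequencies at which the prediction is wrong.

If $d$ is outside the row space of $U$, then row $i$ is outside the span of the preceding rows. The same holds for $c$ and column $j$. Hence each $f\in E$ contributes at least one to $a_i+b_j$.

Now let $f\in V$, so that $c=UU^\dagger c$ and $d=dU^\dagger U$. If row $i$ were in the span of the preceding rows, then $(d,z)=x(U,c)$ for some $x$. This would give $z=xUU^\dagger c=dU^\dagger c$, a contradiction. The same argument applies to column $j$. Hence $f$ contributes two to $a_i+b_j$.

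Therefore $|E|+2|V|\le a_i+b_j\le\ell_{ij}$, and Lemma 1 recovers the tube. ∎

**Lemma 3.** *With probability at least $1-\eta/2$, we have $a_i\le\alpha_i$ for all $i$.*

*Proof.* Let $K_{f,i}$ be the space of vectors in the column space of $\widehat{\mathcal T}_f$ that vanish on the first $i$ selected coordinates. Put $D_i=\sum_f\dim K_{f,i}$. Then $D_0\le rN$ and $a_i=D_{i-1}-D_i$.

Condition on the first $i$ coordinates. The projection onto $K_{f,i}$ has trace $\dim K_{f,i}$. Its diagonal entries are at most $\lambda/n_1$, since a subspace of a $\lambda$-flat space is $\lambda$-flat. So at least $n_1\dim K_{f,i}/\lambda$ of these entries are nonzero. None of the corresponding coordinates has been selected, and selecting any of them lowers the dimension by one. Summing over $f$ gives
$$\mathbb E[D_{i+1}\mid\text{first }i\text{ coordinates}]\le\rho D_i.$$

Thus $\rho^{-i}D_i$ is a nonnegative supermartingale. By the maximal inequality, it stays below $2rN/\eta$ with probability at least $1-\eta/2$. On that event, the integer $a_i\le\min\{N,D_{i-1}\}$ is at most $\alpha_i$. ∎

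### A.2 Proof of Theorem 1

Apply Lemma 3 to rows and to columns. With probability at least $1-\eta$, the hypothesis of Lemma 2 holds.

For the sample size, $|\Omega|\le(n_1+n_2)\sum_{i\ge1}\alpha_i$. Using $N!\ge(N/e)^N$,
$$\sum_{i\ge1}\alpha_i=\sum_{k=1}^N\#\{i:\alpha_i\ge k\}\le\sum_{k=1}^N\Big(1+\theta\log\frac{2rN}{\eta k}\Big)\le N\Big(1+\theta\log\frac{2er}\eta\Big).\qquad∎$$

## Appendix B. Proofs of Theorem 2 and Proposition 1

### B.1 Supporting lemmas

An $\eta$-reliable design also fails with probability at most $\eta$ on any random member of its class drawn independently of the design. We use the following distributions.

For each $f$, choose disjoint *blocks* $B_{f,1},\dots,B_{f,r}\subseteq[n_1]$ of size $b$, with $B_{-f,l}=B_{f,l}$. Let the columns of $W_f$ be their normalized indicator vectors.

By the Schur–Horn theorem, there is a real $r\times n_2$ matrix with orthonormal rows whose columns have squared norm $r/n_2$. Take the real tensor whose Fourier slices all equal this matrix, and let $\mathcal Z$ be uniform in a small real ball around it. Set
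$$\widehat{\mathcal T}_f=W_f\widehat{\mathcal Z}_f.$$

This tensor is real. If the ball is small enough, every Fourier slice has rank $r$ and, since $\mu_0>1$, a $\lambda$-flat row space. The projection onto its column space has diagonal $1/b$ on the blocks and $0$ elsewhere. Hence $\mathcal T\in\mathfrak T$ when $b=\lceil n_1/\lambda\rceil$.

By *common blocks* we mean one uniformly random family of $r$ disjoint blocks of this size, used for every $f$.

**Lemma 4.** *Every decoder fails almost surely on each of these events:*

*(a) for some $j,f,l$, no tube $(i,j)$ with $i\in B_{f,l}$ contains a sample;*

*(b) the blocks do not depend on $f$, and for some $j,k,l$, no entry $(i,j,k)$ with $i\in B_{0,l}$ is sampled.*

*Proof.* Condition on the blocks and on the random choices of the design. The linear map $\mathcal Z\mapsto\mathcal T$ is injective, but the map from $\mathcal Z$ to the observations has a nonzero kernel vector. In (a), take the tensor whose only nonzero tube is $(\cos(2\pi fk/N))_k$, at position $(l,j)$. In (b), take the unit tensor at $(l,j,k)$.

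The decoder succeeds on at most one point of each line parallel to this vector. Its success set therefore has measure zero. ∎

**Lemma 5.** *Consider $K$ uniformly random $b$-subsets of $[n_1]$, any two of which are independent or form a uniformly random disjoint pair. Fix $S\subseteq[n_1]$ with $|S|\le d$, where $d+b\le n_1$. Some subset misses $S$ with probability at least*
$$\frac{Kq}{1+Kq},\qquad q=\Big(1-\frac b{n_1-d}\Big)^d.$$
*This exceeds $\eta$ whenever $b\le2n_1/3$ and*
$$d<\min\Big\{\frac{n_1}8,\ \frac{n_1}{4b}\log\frac K\eta\Big\}.\tag{1}$$

*Proof.* Each subset misses $S$ with the same probability $q'\ge q$. Two subsets both miss it with probability at most $q'^2$. Indeed, in the disjoint case, once the first has missed $S$, the second is uniform in a smaller set that still contains $S$. The second moment method gives the lower bound $Kq'/(1+Kq')$.

Under (1), $b/(n_1-d)\le8b/(7n_1)\le16/21$. Since $1-x\ge e^{-2x}$ on $[0,16/21]$, we get $q\ge(\eta/K)^{4/7}$. Hence $Kq\ge4^{3/7}\eta>\eta/(1-\eta)$. ∎

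Suppose $\mu_0\ge2$ and $b=\lceil n_1/\lambda\rceil$. Then $rb\le n_1$, $b\le2n_1/3$ and $n_1/b\ge\min\{n_1,\lambda/2\}$. In this case (1) follows from
$$d<\tfrac18\min\{n_1,\lambda\log(K/\eta)\}.\tag{2}$$

### B.2 Proof of Theorem 2

The upper bounds follow from Theorem 1 and from $|\Omega|\le n_1n_2N$.

**Part (i).** Every realization of a design with budget $M$ has a fiber $(:,j,k)$ with at most $M/(n_2N)$ samples. Use common blocks and apply Lemmas 4(b) and 5 conditionally on the design. By (2), reliability requires
$$M\ge\tfrac18N\min\{n_1n_2,\lambda n_2\log(r/\eta)\}.$$
The same bound holds with $n_1$ and $n_2$ exchanged, so $M\ge B/16$.

**Part (ii).** The two one-sided bounds must now be added, so we need to show that they concern different samples.

Fix $0\le d<\theta\log(r/(4\eta))$, put $n=n_1+n_2$, and consider a design with budget $dnN$. Let $d_0=\lfloor d\rfloor$. Since $r\rho^{d_0}>4\eta$,
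$$\gamma:=\frac{r\rho^{d_0}}{1+r\rho^{d_0}}>2\eta.$$
Choose a positive integer $D$ with $(d_0+1)(1-2d/D)>d$. Then choose an integer $P>D$ such that $\gamma\gamma'>2\eta$, where
$$\gamma'=1-\big(1-(1-1/\mu_0)^D\big)^P.$$

View the least sampled frontal slice as a bipartite graph with $n$ vertices and at most $dn$ edges. Call a vertex *light* if its degree is at most $D$. At least $(1-2d/D)n$ vertices are light.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *kernel*. The remaining parts of the sets are its *petals*. By the sunflower lemma [18], every sufficiently long list of sets of size at most $D$ contains a sunflower with $P$ members. Repeated sets are allowed, since equal sets form a sunflower. Hence, on each side of the graph, all but $O_{D,P}(1)$ light vertices split into groups of $P$ whose neighborhoods form sunflowers.

A kernel vertex has degree at least $P$, so it is not light. If every kernel had more than $d_0$ elements, the number of edges joining light to non-light vertices would be at least
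$$(d_0+1)\big((1-2d/D)n-O_{D,P}(1)\big)>dn$$
for large $n$. This is impossible, so some kernel has at most $d_0$ elements. After transposing if necessary, with probability at least $1/2$ such a group consists of lateral indices.

Condition on such a realization and use common blocks, which fit for large $n_1$ because $\mu_0>1$. The sunflower contains at most $PD$ row indices. As $n_1\to\infty$, their block memberships converge in total variation to independent ones. Each block has probability $1/\lambda$, and lying in no block has probability $1-1/\mu_0$.

In this limit, some block misses the kernel with probability at least $\gamma$, by Lemma 5. Independently, some petal avoids all blocks with probability at least $\gamma'$. Together these events imply event (b) of Lemma 4.

The design thus fails with probability at least $\gamma\gamma'/2-o(1)>\eta$. None of the error terms depends on $N$. ∎

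### B.3 Proof of Proposition 1

There are $N_0=\lfloor N/2\rfloor+1$ classes $\{f,-f\}$, and $rN_0/\eta\ge N$.

**(i)** Choose independent families of blocks of size $\lceil n/\lambda\rceil$ for these classes. Some lateral slice has at most $d=M/(nN)$ sampled tubes. Lemmas 4(a) and 5, with $K=rN_0$, force $d\ge\frac18\lambda\log N$.

**(ii)** Recall that t-CCS samples $I\times[n]\times\mathbb Z_N$ at rate $p_{\mathcal R}$ and $[n]\times J\times\mathbb Z_N$ at rate $p_{\mathcal C}$.

If $J\ne[n]$, some lateral slice is sampled independently at rate $p=p_{\mathcal R}$ on $I\times\mathbb Z_N$ and nowhere else. Moreover, $\mathbb E|\Omega|\ge p|I|nN$. If $I=J=[n]$, the same holds with $p$ equal to the combined rate. The remaining case follows by transposition.

The argument for (i) gives $|I|\ge\frac18\lambda\log N$, which suffices if $p\ge1/2$. Suppose that $p<1/2$ and $p|I|<\frac18\lambda\log N$. Use common blocks, whose size satisfies $b\le2n/\lambda$.

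With probability at least $1/2$, the first block meets $I$ in at most $2b|I|/n$ points. Each of the $N$ fibers of the slice then misses that block independently, with probability at least $e^{-4pb|I|/n}\ge1/N$. So event (b) has probability at least $(1-e^{-1})/2>1/4$, a contradiction.

**(iii)** Take $rN_0$ uniformly random, mutually disjoint blocks of size $b=\lceil2n/(\lambda N)\rceil\le3n/(\lambda N)$. They fit because $\mu_0\ge3$. Each row is used by at most two frequencies, so its averaged diagonal entry is at most $2/(Nb)\le\lambda/n$.

Some lateral slice has samples in at most $M/n$ tubes. Lemmas 4(a) and 5 force $M/n\ge\frac1{12}\lambda N\log N$. ∎

## Appendix C. Proof of Theorem 3

We first recover a single slice whose Fourier coefficients lie near known flat subspaces. We then learn suitable subspaces from a small core.

### C.1 Supporting lemmas

A list $u_1,\dots,u_s\in[n]$ *captures* a subspace $V\subseteq\mathbb C^n$ if
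$$\frac ns\sum_v|x(u_v)|^2\ge\tfrac12\|x\|^2\qquad\text{for all }x\in V.$$
We use two standard facts.

* **Matrix Chernoff bound [19].** If $V$ is $\lambda$-flat and $\dim V\le r$, then $s$ independent uniform indices fail to capture $V$ with probability at most $re^{-s/(8\lambda)}$.
* **Large sieve [20].** Give the unit circle total length one. If a set $A$ on it is $\delta$-separated and $\Phi=(a^k)_{a\in A,\,0\le k<\ell}$, then all eigenvalues of $\Phi\Phi^*$ lie in $[\ell-\delta^{-1},\ell+\delta^{-1}]$.

Given $\ell$, call a point of a finite set on the circle *crowded* if another point of the set lies at distance less than $2/\ell$. The next lemma cancels crowded frequencies exactly, however they cluster.

**Lemma 6 (Exact filters).** *Suppose $A$ has $c$ crowded points. There are $G\subseteq A$ with $|A\setminus G|\le17c$ and polynomials $p_a$, $a\in G$, of degree less than $3\ell$, such that*
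$$p_a(b)=\mathbf 1_{a=b}\quad(b\in A),\qquad\sum_{a\in G}|p_a(z)|^2\le24\quad(|z|=1).$$

*Proof.* Let $A_0$ be the set of uncrowded points and $\Phi$ its Vandermonde matrix. The eigenvalues of $\Phi\Phi^*$ lie in $[\ell/2,3\ell/2]$. For $a\in A_0$, let $\chi_a$ be the polynomial with coefficient vector $\Phi^\dagger e_a$, and put $D_a(z)=\ell^{-1}\sum_{k<\ell}(z/a)^k$. Then $\chi_a(b)=\mathbf 1_{a=b}$ on $A_0$, and on the circle
$$\sum_a|\chi_a(z)|^2\le2,\qquad\sum_a|D_a(z)|^2\le\tfrac32.$$

Among polynomials of degree less than $\ell$, those vanishing at all crowded points form a subspace of codimension at most $c$. The squared $L^2$ distances from the orthonormal monomials to this subspace sum to its codimension. Hence some $\psi$ in the subspace and some $j<\ell$ satisfy $\|w\|_2^2\le c/\ell$, where $w=z^j-\psi$.

Since $\chi_aw$ has degree less than $2\ell$,
$$\sum_a\|\chi_aw\|_\infty^2\le2\ell\sum_a\|\chi_aw\|_2^2\le4c.$$
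So $G=\{a\in A_0:\|\chi_aw\|_\infty\le1/2\}$ omits at most $16c$ points of $A_0$.

For $a\in G$, we have $|\psi(a)|\ge1/2$ and $\|\chi_a\psi\|_\infty\le\sqrt2+1/2<2$. The polynomial $p_a=D_a\chi_a\psi/\psi(a)$ has the required values and satisfies $|p_a|\le4|D_a|$. ∎

**Lemma 7 (Random dilation).** *Let $F\subseteq\mathbb Z_N$ have size $yN$, and let $\sigma$ be a uniform unit of $\mathbb Z_N$. Put $H=2N/\ell$. The expected number of crowded points of $\{\omega^{\sigma a}:a\in F\}$ is at most $3(H^4y)^{1/3}|F|$.*

*Proof.* A crowded point gives a pair $a,b\in F$ with $a-b\equiv h\sigma^{-1}$ for an integer $0<|h|<H$. Put $g_\xi=N^{-1}\sum_{a\in F}\omega^{-a\xi}$. For fixed $h$, the expected number of such pairs is
$$N\sum_\xi|g_\xi|^2\nu_\xi,\qquad\nu_\xi=\mathbb E\,\omega^{h\xi\sigma^{-1}}.$$

If $h\xi$ has additive order $q$, then $\nu_\xi$ is the mean of the primitive $q$th roots of unity. Its modulus is $1/\varphi(q)$ for squarefree $q$ and zero otherwise, where $\varphi$ is Euler's function. At most $|h|\varphi(q)$ values of $\xi$ give order $q$. Therefore
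$$\sum_\xi|\nu_\xi|^3\le|h|\prod_{p\text{ prime}}\Big(1+\frac1{(p-1)^2}\Big)\le|h|\cdot\frac52\exp\Big(\sum_{k\ge2}\frac1{4k^2}\Big)<3|h|.$$

Also $\sum_\xi|g_\xi|^3\le y^2$, by Parseval's identity and $|g_\xi|\le y$. Hölder's inequality bounds the expected number of pairs by $Ny^{4/3}(3|h|)^{1/3}$. Sum over the at most $2H$ values of $h$ and use $2\cdot3^{1/3}<3$. ∎

For $Y\in\mathbb C^{m\times N}$, let $\widehat Y_f\in\mathbb C^m$ denote its unitary Fourier coefficients along the second index.

**Lemma 8 (Tapered regression).** *Let $r',\lambda'\ge1$ and $0<\eta'\le1/4$. There is a random set $S\subseteq[m]\times\mathbb Z_N$ of size $O(\lambda'N\log(r'/\eta'))$ with the following property.*

*Let $V_f\subseteq\mathbb C^m$ be any fixed $\lambda'$-flat subspaces of dimension at most $r'$. Let $P$ project orthogonally onto $\{Y:\widehat Y_f\in V_f\text{ for all }f\}$. Then there are an event $\mathcal G$ of probability at least $1-\eta'$ and a random linear map $L$, reading only entries in $S$, such that every fixed $Y$ satisfies*
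$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Y-LY\|_{\mathrm F}^2\big]\le2\|Y-PY\|_{\mathrm F}^2.$$

*Proof.* **The samples.** Put $x_0=1$ and $x_t=2^{-37}16^{-t}$ for $t\ge1$. Let $t_*$ be the first index with $x_{t_*}N<1$, and let $s=\lceil8\lambda'\log(r'/(\eta'x_1))\rceil$. At each level $0\le t<t_*$, make the following independent choices.

1. Draw $s$ uniform rows. At level $0$, read them in full.
2. If $t\ge1$, draw a uniform unit $\sigma_t$ and a uniform offset $\tau_t\in\mathbb Z_N$. Read the $s$ rows at positions $\tau_t+\sigma_tk$ for $0\le k<3\ell_t$, where $\ell_t=\lceil2^{-t}N\rceil$.
3. Read $c_t=\lceil98\lambda'x_tN\rceil$ uniform *correction entries*.

The total is at most $7sN+100\lambda'N$.

**The unresolved frequencies.** Start with $F_0=G_0=\mathbb Z_N$. For $t\ge1$, let $G_t\subseteq F_t$ be given by Lemma 6, applied to the points $\omega^{\sigma_ta}$, $a\in F_t$, with length $\ell_t$. Obtain $F_{t+1}$ from $F_t$ by removing each $a\in G_t$ whose space $V_a$ is captured by the rows of level $t$.

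The Chernoff bound gives $\mathbb E|F_1|\le\eta'x_1N$. Suppose $t\ge1$ and $|F_t|\le x_tN$. In Lemma 7 we then have $H^4y\le2^{4(t+1)}x_t=2^{-33}$. Conditionally on the earlier levels,
$$\mathbb E|F_{t+1}|\le(51\cdot2^{-11}+\eta'x_1)|F_t|\le|F_t|/16.$$

Thus $|F_t|/(x_tN)$, for $t\ge1$ and stopped when it exceeds one, is a nonnegative supermartingale. Let $\mathcal G_t$ be the event that $|F_u|\le x_uN$ for all $t\le u\le t_*$. By the maximal inequality, $\mathcal G=\mathcal G_0$ has probability at least $1-\eta'$.

**The estimator.** Let $P_t$ project onto the matrices with $\widehat Y_f\in V_f$ for $f\in F_t$ and $\widehat Y_f=0$ otherwise. By downward induction, we construct $L_t$, with values in the range of $P_t$, such that
$$\mathbb E\big[\mathbf 1_{\mathcal G_t}\|Y-L_tY\|_{\mathrm F}^2\big]\le2\|Z\|_{\mathrm F}^2,\qquad Z=Y-P_tY.\tag{3}$$
Here expectation is conditional on the levels before $t$, and $Y$ may depend on those levels.

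Take $L_{t_*}=0$. This satisfies (3) because $F_{t_*}=\emptyset$ on $\mathcal G_{t_*}$. For $t<t_*$ we may assume $|F_t|\le x_tN$, since otherwise the left side of (3) vanishes.

*Step 1: filtering.* Let $t\ge1$ and $a\in G_t$, and write the filter for the point $\omega^{\sigma_ta}$ as $p_a(z)=\sum_kp_{a,k}z^k$. On the sampled rows we can evaluate
$$\sqrt N\,\omega^{-a\tau_t}\sum_kp_{a,k}Y(\cdot,\tau_t+\sigma_tk)=(\widehat{P_tY})_a+\zeta_a,$$
where
$$\zeta_a=\sum_f\omega^{(f-a)\tau_t}p_a(\omega^{\sigma_tf})\widehat Z_f.$$
Averaging over $\tau_t$ removes the cross terms, so Lemma 6 gives $\mathbb E\sum_{a\in G_t}\|\zeta_a\|^2\le24\|Z\|_{\mathrm F}^2$. At level $0$, use the full Fourier transform. Then $\zeta_a=\widehat Z_a$ and the same bound holds.

For $a\in F_t\setminus F_{t+1}$, estimate $(\widehat{P_tY})_a$ by least squares in $V_a$ on the sampled rows $u_1,\dots,u_s$. These rows capture $V_a$, so the squared error is at most $2\frac ms\sum_v|\zeta_a(u_v)|^2$.

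Let $Y^{(1)}$ have these estimates as its Fourier coefficients, and zero at the other frequencies. Sum the error bound over all of $G_t$. The rows are independent of $G_t$ and the $\zeta_a$, so
$$\mathbb E\|Y^{(1)}-(P_t-P_{t+1})Y\|_{\mathrm F}^2\le48\|Z\|_{\mathrm F}^2.$$

*Step 2: recursion.* Put $Y'=Y-Y^{(1)}$ and $Y''=Y'-L_{t+1}Y'$. Both are known on $S$. By orthogonality, $\mathbb E\|Y'-P_{t+1}Y'\|_{\mathrm F}^2\le49\|Z\|_{\mathrm F}^2$. The induction hypothesis gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_{t+1}}\|Y''\|_{\mathrm F}^2\big]\le98\|Z\|_{\mathrm F}^2.$$
Everything subtracted lies in the range of $P_t$, so $Y''-P_tY''=Z$.

*Step 3: correction.* This step keeps the constant from growing with the number of levels. The correction positions $w_1,\dots,w_{c_t}$ are independent of $Y''$ and $\mathcal G_{t+1}$. Let $e_w$ be the unit matrix at position $w$, and put
$$Q=\frac{mN}{c_t}\sum_vY''(w_v)P_te_{w_v}.$$

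Conditionally on all other choices, $Q$ has mean $P_tY''$. Flatness gives $\|P_te_w\|_{\mathrm F}^2\le\lambda'|F_t|/(mN)$, so its conditional variance satisfies
$$\mathbb E\|Q-P_tY''\|_{\mathrm F}^2\le\frac{\lambda'|F_t|}{c_t}\|Y''\|_{\mathrm F}^2\le\frac1{98}\|Y''\|_{\mathrm F}^2.$$

Define $L_tY=Y^{(1)}+L_{t+1}Y'+Q$. Then $Y-L_tY$ is the orthogonal sum of $Z$ and $P_tY''-Q$, which proves (3). Finally, take $L=L_0$. ∎

### C.2 Proof of Theorem 3

**The design.** Let $m=\lceil8\lambda\log(8rN/\eta)\rceil$. Draw lists $I$ and $J$ of $m$ independent uniform indices from $[n_1]$ and $[n_2]$. Put
$$\mathcal R=[\mathcal T]_{I,:,:},\qquad\mathcal C=[\mathcal T]_{:,J,:},\qquad\mathcal U=[\mathcal T]_{I,J,:}.$$
Write $\mathcal E_R,\mathcal E_C,\mathcal E_U$ for the corresponding parts of $\mathcal E$. Tildes denote the noisy versions.

Observe $\widetilde{\mathcal U}$ in full. Independently draw $S$ from Lemma 8 with $(r',\lambda',\eta')=(2r,4\lambda,\eta/8)$. Observe every lateral slice of $\widetilde{\mathcal R}$ and every horizontal slice of $\widetilde{\mathcal C}$ on $S$. This gives the stated budget.

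Below, $T,R,C,U,E_U$ denote Fourier slices at one frequency. Put $\beta_i=\sqrt{2n_i/m}$. With probability at least $1-\eta/4$, the lists $I$ and $J$ capture the column and row spaces at every frequency. Call this event $\mathcal A$.

On $\mathcal A$, take a compact SVD $T=W\Sigma V^*$ and set $X=W(W_{I,:})^\dagger$ and $Y=((V_{J,:})^*)^\dagger V^*$. Then
$$T=XR,\quad C=XU,\quad R=UY,\qquad\|X\|\le\beta_1,\quad\|Y\|\le\beta_2.\tag{4}$$
The rows of $W_{I,:}$ have squared norm at most $\lambda/n_1$, and its least squared singular value is at least $m/(2n_1)$. So the column space of $U$ is $2\lambda$-flat. The same holds for its row space.

**Learning flat subspaces.** At each frequency, solve the following Fantope relaxation (compare [21]):
$$\min_\Pi\ \operatorname{tr}\big((\mathbb I-\Pi)\widetilde U\widetilde U^*\big)\quad\text{subject to}\quad0\preceq\Pi\preceq\mathbb I,\quad\operatorname{tr}\Pi\le r,\quad\Pi_{uu}\le2\lambda/m\ \ (u\in[m]).$$
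Let $\Pi'$ be the spectral projection of a minimizer onto its eigenvalues in $[1/2,1]$. Since $\Pi'\preceq2\Pi$, its range is $4\lambda$-flat and has dimension at most $2r$.

On $\mathcal A$, the projection onto the column space of $U$ is feasible, so the minimum is at most $\|E_U\|_{\mathrm F}^2$. Since $\mathbb I-\Pi'\preceq2(\mathbb I-\Pi)$,
$$\|(\mathbb I-\Pi')U\|_{\mathrm F}\le(1+\sqrt2)\|E_U\|_{\mathrm F}\le3\|E_U\|_{\mathrm F}.$$

**Completing the cross.** The ranges of the $\Pi'$ do not depend on $S$. Apply Lemma 8 with these ranges to each lateral slice of $\widetilde{\mathcal R}$, and call the result $\mathcal R^\sharp$. Using $R=UY$, on $\mathcal A$ we get
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathcal R^\sharp-\widetilde{\mathcal R}\|_{\mathrm F}^2\,\big|\,I,J\big]\le2\big(\|\mathcal E_R\|_{\mathrm F}+3\beta_2\|\mathcal E_U\|_{\mathrm F}\big)^2.$$
Construct $\mathcal C^\sharp$ symmetrically.

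Let $\mathcal B$ be the intersection of $\mathcal A$ with the two events from Lemma 8, so that $\mathbb P(\mathcal B)\ge1-\eta/2$. Write $\|\cdot\|_{\mathcal B}=(\mathbb E\,\mathbf 1_{\mathcal B}\|\cdot\|_{\mathrm F}^2)^{1/2}$ and $\varepsilon=\|\mathcal E\|_{\mathrm F}$. Uniform sampling gives
$$\beta_1^2\,\mathbb E\|\mathcal E_R\|_{\mathrm F}^2=2\varepsilon^2,\qquad\beta_1^2\beta_2^2\,\mathbb E\|\mathcal E_U\|_{\mathrm F}^2=4\varepsilon^2.$$
By the triangle inequality,
$$\beta_1\|\mathcal R^\sharp-\mathcal R\|_{\mathcal B}\le\big(\sqrt2+\sqrt2(\sqrt2+6)\big)\varepsilon\le12\varepsilon.$$
Likewise, $\beta_2\|\mathcal C^\sharp-\mathcal C\|_{\mathcal B}\le12\varepsilon$.

**Extending the cross.** At each frequency, let $Y^\sharp$ minimize $\|\widetilde UY^\sharp-R^\sharp\|_{\mathrm F}$ subject to $\|Y^\sharp\|\le\beta_2$. Output $T^\sharp=C^\sharp Y^\sharp$. For real data, take the real part of the resulting tensor, which cannot increase the error.

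On $\mathcal A$, the matrix $Y$ in (4) is feasible. Hence
$$\|UY^\sharp-R\|_{\mathrm F}\le2\beta_2\|E_U\|_{\mathrm F}+2\|R^\sharp-R\|_{\mathrm F}.$$
Also, by (4),
$$T^\sharp-T=(C^\sharp-C)Y^\sharp+X(UY^\sharp-R).$$
Combining the frequencies by Parseval's identity and the triangle inequality,
$$\|\mathcal T^\sharp-\mathcal T\|_{\mathcal B}\le\beta_2\|\mathcal C^\sharp-\mathcal C\|_{\mathcal B}+2\beta_1\beta_2\|\mathcal E_U\|_{\mathcal B}+2\beta_1\|\mathcal R^\sharp-\mathcal R\|_{\mathcal B}\le40\varepsilon.$$

By Markov's inequality, the probability that $\mathcal B$ holds and the error exceeds $60\eta^{-1/2}\varepsilon$ is at most $\eta/2$. Since $\mathbb P(\mathcal B^c)\le\eta/2$, the theorem follows. ∎
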